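# Evaluating Robustness Against Spherical Edge Uncertainty: Nearly Tight Bounds in the Node-to-Seed Ratio via Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan (2020) evaluates the robustness of a seed set by minimizing its influence plus a squared Euclidean penalty on the change of the edge values. That work uses gradient descent, and gives neither a guarantee nor a hardness result for this objective. We determine how well it can be approximated in terms of the number $\Delta$ of nodes per seed, up to an $O(\log\log\Delta)$ factor. Our lower bounds rely on the recently announced NP-hardness of Unique Games and hold on acyclic networks.

Under the linear threshold model, the problem is NP-hard to approximate within $\Omega(\log\Delta/\log\log\Delta)$ for every large constant $\Delta$. Conversely, gradient descent, idealized as an exact gradient flow, has ratio $(1/2+o(1))\ln\Delta$, and a randomized polynomial-time algorithm has ratio at most $(0.408+o(1))\ln\Delta$. Under the independent cascade model, the trivial ratio $\Delta$ is optimal for every constant $\Delta>1$ unless P = NP. Finally, when the penalty is replaced by a sphere constraint, the linear threshold problem is NP-hard to approximate within $n^{1-\varepsilon}$, even with any constant-factor slack in the radius.

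## 1. Introduction

Influence Maximization (IM for short) picks seeds in a social network under a diffusion model, usually the Linear Threshold (LT) or the Independent Cascade (IC) model (Kempe et al., 2003). Since edge values are only estimates, one also wants to know how low the influence of the chosen seeds could be. Yan (2020) derives a spherical uncertainty set from Gaussian errors and relaxes it to a quadratic penalty. The result is the continuous robustness evaluation problem, abbreviated CER-LT or CER-IC. That work tests gradient descent on it experimentally, and leaves it out of the complexity analysis.

Related problems are better understood. Under LT, the influence lost by deleting edges is submodular (Khalil et al., 2014; Yan, 2020), and the best deletion is NP-hard to find (Xie et al., 2024). He & Kempe (2015) prove strong inapproximability for finding the seed set most sensitive to interval uncertainty under IC, whereas our seeds are fixed. Staib & Jegelka (2017) treat ellipsoidal uncertainty in a bipartite model, with an optimality guarantee that needs a condition on the computed solution. We know of no earlier approximation ratio or inapproximability result for CER.

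Hardness of edge deletion does not carry over to a quadratic penalty. On a path of $t$ equal edges, weakening each edge by a fraction $1/\sqrt t$ costs the same as deleting one, and multiplies the path weight by at most $e^{-\sqrt t}$. A hard instance must hide a perturbation that does far better than this uniform one. Ours reduces the activation probability to $e^{-\Omega(t)}$.

The closest construction is Lee's (2017) test for length-bounded cuts, which follows Svensson (2013) and Guruswami & Lee (2016). We borrow its cyclic counters and bypass edges. Its analysis exhibits one surviving path, while we must bound the total weight of all surviving paths. For this we add a noise process that is harmless to the hidden solution, and track the expected logarithm of the activation probability.

Table 1 lists the results for CER. Our contributions are the following, with all lower bounds relying on Unique Games hardness.

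- We prove a nearly logarithmic lower bound for CER-LT and a tight one for CER-IC, for constant $\Delta$.
- We prove $n^{1-\varepsilon}$-hardness for the sphere-constrained LT problem, with one seed and any constant radius slack.
- We show that the gradient flow behind Yan's algorithm comes within $O(\log\log\Delta)$ of the LT lower bound.
- We give a randomized polynomial-time algorithm whose guarantee has a smaller leading constant.

*Table 1. Approximability of CER with at most $\Delta$ nodes per seed.*

| Model | Lower bound (constant $\Delta$) | Upper bound |
|---|---|---|
| LT | $\Omega(\log\Delta/\log\log\Delta)$ | $(1/2+o(1))\ln\Delta$ by gradient flow; $(0.408+o(1))\ln\Delta$ by Algorithm 1 |
| IC | $\Delta-\varepsilon$ | $\Delta$, by changing nothing |

## 2. Problem Formulation

We are given a directed graph with $n$ nodes, edge values $w\in(0,1]^E$ and a nonempty seed set $S$. Throughout, $\Delta$ is an upper bound on $n/|S|$. Let $\sigma(\hat w)$ be the expected number of active nodes, seeds included, under edge values $\hat w$. Problems (4) and (5) of Yan (2020) are

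$$RI(R)=\min_{\|\hat w-w\|_2\le R}\sigma(\hat w),\qquad \mathrm{OPT}=\min_{\hat w}\ \sigma(\hat w)+\lambda\|\hat w-w\|_2^2 .$$

The second is CER. The positive numbers $R$ and $\lambda$ are part of the input.

Activation probabilities are monotone in the edge values, so we always assume $0\le\hat w\le w$. Since $\mathrm{OPT}\ge|S|$, the choice $\hat w=w$ has ratio at most $\Delta$.

### 2.1. Diffusion Models

Under IC, each edge $e$ is live independently with probability $\hat w_e$. The active nodes are those reachable from $S$ along live edges.

Under LT, the weights entering each node sum to at most 1. A *reverse walk* moves from $v$ to $u$ with probability $\hat w_{uv}$. It dies with the remaining probability, or when it repeats a node. A node's activation probability is the probability that its reverse walk reaches a seed (Kempe et al., 2003; Goyal et al., 2011). Writing $\hat w_e=(1-x_e)w_e$, we get

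$$\sigma(x)=\sum_P w(P)\prod_{e\in P}(1-x_e),\qquad w(P)=\prod_{e\in P}w_e. \tag{1}$$

Here $P$ ranges over the simple paths, possibly of length zero, that start at a seed and contain no other seed.

### 2.2. Unique Games

A unique game has vertex sets $A,B$, labels $[q]$, and a multiset of constraints $(a,b,\tau)$, where $a\in A$, $b\in B$ and $\tau$ is a permutation of $[q]$. A labeling $\Lambda$ satisfies the constraint if $\tau(\Lambda(a))=\Lambda(b)$. The value of the game is the largest satisfiable fraction of constraints.

**Unique Games Theorem** (conjectured by Khot, 2002; OpenAI, 2026). *For every $\delta\in(0,1/2)$ there are a constant $q$ and a polynomial-time reduction from 3SAT to unique games with $q$ labels. Satisfiable formulas give value at least $1-\delta$, and unsatisfiable ones give value at most $\delta$.*

The proof is in a recent preprint. A reader who prefers not to rely on it can read Theorems 1–3 as conditional on Khot's conjecture.

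## 3. Complexity Analysis

In this section, we derive three lower bounds from one lemma, which is proved in Section 4. For a designated target node, let $\mathrm{act}(\hat w)$ be its activation probability.

**Lemma 1.** *Fix $\varepsilon\in(0,1]$ and an integer $k\ge4/\varepsilon$. Put $r=2^k$ and $K=\varepsilon r/(1000k)$. Given a 3SAT formula and an integer $J\ge1$ in unary, one can construct in polynomial time an acyclic LT network with one seed, a target, and a rational radius $R\le1$, such that:*

1. *Every seed–target path has $\ell=J(48r+1)$ edges.*
2. *If the formula is satisfiable, some $\hat w$ within distance $R$ of $w$ has $\mathrm{act}(\hat w)\le e^{-rJ}$.*
3. *Otherwise, every $\hat w$ within distance $\sqrt K R$ of $w$ has $\mathrm{act}(\hat w)\ge e^{-\varepsilon rJ}$.*

We call the last two cases YES and NO.

**Theorem 1.** *There is $c>0$ such that, for every sufficiently large constant $\Delta$, the following tasks are NP-hard on acyclic LT networks with $n\le\Delta|S|$. Put $C=c\ln\Delta/\ln\ln\Delta$.*

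1. *Approximating $\mathrm{OPT}$ within a factor $C$.*
2. *Distinguishing $RI(R)\le3|S|$ from $RI(\sqrt C R)\ge\sqrt\Delta\,|S|/2$.*

*Proof of Theorem 1.* We first describe a padding step that works under both models. Suppose a one-seed network with $N$ nodes admits $\mathrm{act}\le p_0$ within radius $R$ in the YES case, and has $\mathrm{act}\ge p_1$ throughout radius $\sqrt K R$ in the NO case.

Add $s-1$ isolated seeds and $W=\lfloor(\Delta-1)s\rfloor-N$ leaves. Each leaf has a single incoming edge, of value 1, from the target. Then $n\le\Delta s$.

In the YES case, $RI(R)\le s+N+p_0W$. By Cauchy–Schwarz, a perturbation of norm at most $\sqrt K R$ removes total weight at most $R\sqrt{KW}$ from the leaf edges. So in the NO case, $RI(\sqrt K R)\ge s+p_1(W-R\sqrt{KW})$. For any fixed $\zeta>0$, taking $s$ to be a large constant multiple of $\lceil N+R^2\rceil$ gives

$$\begin{aligned}\text{YES: }&\quad RI(R)\le(1+p_0\Delta+\zeta)s,\\ \text{NO: }&\quad RI(\sqrt K R)\ge(1+p_1(\Delta-1)-\zeta)s.\end{aligned} \tag{2}$$

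With $\lambda=\theta s/R^2$, we also have

$$\min\{s+\theta Ks,\ RI(\sqrt K R)\}\le\mathrm{OPT}\le RI(R)+\theta s. \tag{3}$$

Now apply Lemma 1 with $\varepsilon=1/4$, $J=1$ and $\ln\Delta\le r\le2\ln\Delta$. We may take $p_0=1/\Delta$ and $p_1=\Delta^{-1/2}$, and we have $K=\Theta(\ln\Delta/\ln\ln\Delta)$. Set $\zeta=\theta=1$. Then (2) proves the second claim. By (3), $\mathrm{OPT}\le4s$ in the YES case and $\mathrm{OPT}\ge Ks$ in the NO case, which proves the first. □

**Theorem 2.** *For all constants $\varepsilon\in(0,1/2)$ and $C\ge1$, it is NP-hard to distinguish $RI(R)\le n^{\varepsilon}$ from $RI(CR)\ge n^{1-\varepsilon}$ on acyclic LT networks with one seed.*

*Proof of Theorem 2.* Apply Lemma 1 with $\varepsilon/2$, and with $k$ so large that $K\ge C^2$. For a formula of size $M$, the network has $N\le(MJ)^{c_1}$ nodes, where $c_1$ is a constant.

Take $J=\lceil(4c_1/\varepsilon)\ln M\rceil$. Attach $W$ leaves to the target as above, where $e^{rJ}\le W\le2e^{rJ}$. Then $n=N+W$ is polynomial in $M$, and $N\le W^{\varepsilon/2}$ for large $M$. For such $M$, the YES case gives $RI(R)\le N+2\le n^\varepsilon$, and the NO case gives

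$$RI(CR)\ge W^{-\varepsilon/2}(W-C\sqrt W)\ge n^{1-\varepsilon}.\qquad\square$$

**Theorem 3.** *For all constants $\Delta>1$ and $\varepsilon\in(0,\Delta-1)$, it is NP-hard to approximate the optimal value of CER-IC within $\Delta-\varepsilon$ on acyclic networks with $n\le\Delta|S|$.*

*Proof of Theorem 3.* Take the $N$-node network of Lemma 1 with parameter $1/4$ and $J=1$, so that $\ell$ is constant. Choose $\xi$ such that $1/\xi$ is a polynomially bounded integer and $N^{2\ell}\xi\le e^{-r/4}/2$.

Consider IC with probabilities $\xi\hat w$. There are at most $N^\ell$ seed–target paths, and any two together contain at least $\ell+1$ edges. By the Bonferroni inequalities, the probability of a live seed–target path lies between

$$\xi^\ell\big(\mathrm{act}(\hat w)-e^{-r/4}/2\big)\quad\text{and}\quad\xi^\ell\,\mathrm{act}(\hat w),$$

where $\mathrm{act}$ refers to LT.

Join $M=2^r\xi^{-\ell}$ copies of this IC network at their seeds and at their targets, and put $R'=\sqrt M\,\xi R$. In the YES case, a perturbation of norm at most $R'$ reduces the target's activation probability to at most $p_0=(2/e)^r$.

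In the NO case, consider a perturbation of squared norm at most $(K/2)R'^2$. At least half of the copies receive squared norm at most $K\xi^2R^2$. The copies are independent, so the target is active with probability at least $p_1=1-\exp(-2^re^{-r/4}/4)$.

Apply (2) and (3) with $R'$ and $K/2$. As $k\to\infty$, we have $p_0\to0$, $p_1\to1$ and $K\to\infty$. The gap therefore tends to $(\Delta-\zeta)/(1+\zeta+\theta)$, which exceeds $\Delta-\varepsilon$ for small $\zeta$ and $\theta$. □

## 4. Gap Construction: Gated Walk

In this section, we prove Lemma 1. We analyze a random walk with gates, and then realize it as a reverse walk.

Put $T=12r$. Fix a rational $\rho\in(0,1)$ such that $\eta=1-\rho^2$ satisfies $T\eta\le e^{-r}/4$. The Unique Games parameter $\delta$ is chosen later, depending only on $r$ and $\rho$.

### 4.1. The Walk

Identify $\mathbb Z_r$ with $\{0,\dots,r-1\}$, and define a continuous-time chain on it as follows. For each $j\in\{0,\dots,k-1\}$ and $y\in\mathbb Z_r$, let $y^-<y^+$ be the two numbers $y$ and $(y+2^j)\bmod r$. Add rate $2^{-j}/(20k)$ to every arc of the cycle

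$$y^-\to y^+\to y^+-1\to\cdots\to y^- .$$

This chain has two properties.

- **The uniform distribution is stationary**, because the rates are a sum of cycles.
- **All downward moves are unit steps, of rate at most $1/10$.** A cycle uses $m+1\to m$ only if the cyclic interval from $y$ to $y+2^j$ crosses one of the two boundaries of $\{0,\dots,m\}$. For each $j$, at most $2\cdot2^j$ values of $y$ qualify.

Let $\mathcal L$ be the generator of $q$ independent copies of the chain. Running them for a common exponential time of mean 1 gives the rational transition matrix $\Gamma=(I-\mathcal L)^{-1}$.

A state of the walk is a pair $(a,X)\in A\times\mathbb Z_r^q$. The initial distribution $\nu$ takes $a$ from a uniform constraint and $X$ uniformly. We discard isolated vertices of the game, so $\nu$ has full support. Each round $t=1,\dots,T$ has four steps.

1. **Gate.** With probability $1/2$, pass the gate $(t,a,X)$ and replace $X$ by $X+\mathbf 1$, adding 1 to every coordinate modulo $r$. Otherwise bypass the gate.
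2. **Noise.** Move $X$ according to $\Gamma$.
3. **Resample.** Independently replace each coordinate by a uniform value with probability $\eta$.
4. **Transfer.** Pick a uniform constraint $(a,b,\tau)$ at $a$, and then a uniform constraint $(a',b,\tau')$ at $b$. Move to $(a',X')$, where $X'_{i'}=X_i$ whenever $\tau'(i')=\tau(i)$.

Every step preserves $\nu$. Expectations of functions of the state are taken under $\nu$.

An *attack* assigns to each gate a probability $x_t(a,X)\in[0,1]$ of killing a walk that passes it. Its *cost* is $\sum_t\mathbb E\,x_t^2$.

### 4.2. The YES Case

**Lemma 2.** *If the game has value at least $1-\delta$ and $2T\delta\le e^{-r}/4$, then some attack of cost 12 leaves survival probability at most $e^{-r}$.*

*Proof of Lemma 2.* Let $\Lambda$ be an optimal labeling, and call $X_{\Lambda(a)}$ the *counter*. Set $x_t=1$ where the counter equals $r-1$, and $x_t=0$ elsewhere. The cost is $T/r=12$.

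Run the walk without killing. Each constraint it uses is uniformly distributed. So, except with probability $T(\eta+2\delta)\le e^{-r}/2$, steps 3 and 4 never change the counter.

Let $G_t$ indicate passing a gate in round $t$, and let $Z_t$ count the downward moves of the counter in step 2. Outside the exceptional event, a surviving walk increases its counter, as an integer, at every gate it passes. Hence survival requires $\sum_t(G_t-Z_t)\le r$.

Downward moves have rate at most $1/10$ and compete with a clock of rate 1. Given any past, we therefore have $\Pr[Z_t\ge j]\le11^{-j}$ and $\mathbb E\,2^{Z_t}\le10/9$. Also $\mathbb E\,2^{-G_t}=3/4$. Markov's inequality gives

$$\Pr\Big[\sum_t(G_t-Z_t)\le r\Big]\le2^r(5/6)^{12r}\le e^{-r}/2.\qquad\square$$

### 4.3. The NO Case

The first lemma explains the choice of rates: the jumps of single coordinates control a simultaneous shift of all of them, with a constant independent of $q$. It plays the role of the sector condition for non-reversible Markov processes (Silverstein, 1977).

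**Lemma 3.** *For $\varphi:\mathbb Z_r^q\to\mathbb R$, put $D=\varphi(X+\mathbf 1)-\varphi(X)$ and $D_{ij}=\varphi(X+2^je_i)-\varphi(X)$. Then*

$$\mathbb E D^2\le4\sum_{i=1}^q\sum_{j=0}^{k-1}2^{-j}\,\mathbb E D_{ij}^2 .$$

*Proof of Lemma 3.* By Parseval's identity, it suffices to check each character. Let its angles be $\theta_1,\dots,\theta_q\in[-\pi,\pi]$, which are multiples of $2\pi/r$. The left side is

$$\big|e^{\mathrm i\sum_i\theta_i}-1\big|^2\le2\sum_i|\theta_i|.$$

If $\theta_i\ne0$, some $j\in\{0,\dots,k-1\}$ has $2^j|\theta_i|\in[\pi/2,\pi]$. For this $j$, we have $2^{-j}|e^{\mathrm i2^j\theta_i}-1|^2\ge2|\theta_i|/\pi$. Summing over $i$ finishes the proof. □

Let $M_\rho$ be the operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. Step 3 is then $M_\rho^2$. Let $U$ be the transition operator of step 4. Write $\partial_if=f-\mathbb E_if$, where $\mathbb E_i$ averages over coordinate $i$.

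We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10): on $\mathbb Z_r^q$, if $p>2$ and $\rho\le(p-1)^{-1/2}r^{1/p-1/2}$, then $\|M_\rho f\|_p\le\|f\|_2$. Fix such a $p\in(2,3]$. It depends only on $r$ and $\rho$.

**Lemma 4.** *Suppose the game has value at most $\delta$. For any $[0,1]$-valued function $h$ of the state, $g=\Gamma M_\rho^2Uh$ satisfies*

$$\sum_i\mathbb E|\partial_ig|^p\le\eta^{-1}(\delta/\eta)^{(p-2)/2}.$$

*Proof of Lemma 4.* We use the decoding argument of Khot et al. (2007). Define $I_i(f)=\|M_\rho\partial_if\|_2^2$, which is convex in $f$. For $[0,1]$-valued $f$, the Fourier expansion gives $\sum_iI_i(f)\le\max_d d\rho^{2d}\le1/\eta$.

Let $f_a=(Uh)(a,\cdot)$. By step 4, there are $[0,1]$-valued functions $f^b$ such that $f_a$ is the average, over the constraints $(a,b,\tau)$ at $a$, of $f^b$ with its coordinates permuted by $\tau$. Hence

$$I_i(f_a)\le\mathbb E_{(b,\tau)\mid a}\,I_{\tau(i)}(f^b).$$

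Label each $a$ by a maximizer of $I_i(f_a)$. Label each $b$ randomly, giving label $j$ probability at least $\eta I_j(f^b)$. The expected satisfied fraction is at least $\eta\,\mathbb E_a\max_iI_i(f_a)$. Thus $\mathbb E_a\max_iI_i(f_a)\le\delta/\eta$.

Each coordinate chain preserves the uniform distribution. So $\mathbb E_i$ commutes with $\mathcal L$ and with $\Gamma$, and $\Gamma$ is a contraction on $L^p$. Hypercontractivity now gives

$$\|\partial_ig(a,\cdot)\|_p\le\|M_\rho^2\partial_if_a\|_p\le I_i(f_a)^{1/2}.$$

Therefore $\sum_i\|\partial_ig(a,\cdot)\|_p^p\le\eta^{-1}(\max_iI_i(f_a))^{(p-2)/2}$. Average over $a$ and apply Jensen's inequality. □

**Lemma 5.** *If $\delta$ is small enough in terms of $r$ and $\rho$, and the game has value at most $\delta$, then every attack of cost $C$ leaves survival probability at least*

$$\exp\big(-\sqrt{12rC}-15kC-1\big).$$

*Proof of Lemma 5.* Let $h_t(a,X)$ be the probability of surviving rounds $t,\dots,T$ from $(a,X)$, with $h_{T+1}=1$. Fix $t$, and put

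$$f=M_\rho^2Uh_{t+1},\qquad g=\Gamma f,\qquad\varphi=\ln g.$$

A walk can bypass every gate, so $h_t$, $f$ and $g$ take values in $[2^{-T},1]$. Define $D$ and $D_{ij}$ from $\varphi(a,\cdot)$ as in Lemma 3. We follow the expected logarithm backward through the round.

*Steps 4 and 3 lose nothing.* Jensen's inequality and stationarity give $\mathbb E\ln f\ge\mathbb E\ln h_{t+1}$.

*Step 2 gains.* Since $f=g-\mathcal Lg$ and $\ln u\le u-1$,

$$\mathbb E\varphi-\mathbb E\ln f\ \ge\ \mathbb E\frac{\mathcal Lg}{g}\ =\ \mathbb E\Big[\frac{\mathcal Lg}{g}-\mathcal L\varphi\Big].$$

The equality uses stationarity. The quantity $\mathbb E[\mathcal Lg/g]$ is the one in the variational formula of Donsker & Varadhan (1975).

The last bracket is a rate-weighted sum over jumps of $e^d-1-d$, where $d$ is the change in $\varphi$. These terms are nonnegative, so we may keep only the upward arcs $y^-\to y^+$. Moreover,

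$$e^d-1-d\ge(d^2-|d|^p)/3\qquad\text{for all real }d.$$

Indeed, the left side is at least $d^2/3$ for $|d|\le1$, and the right side is negative otherwise. The right side is even in $d$, so the orientation of the pair $\{y,y+2^j\}$ no longer matters. We obtain

$$\mathbb E\varphi-\mathbb E\ln f\ge\frac1{60k}\sum_{i,j}2^{-j}\,\mathbb E\big[D_{ij}^2-|D_{ij}|^p\big].$$

Because $g\ge2^{-T}$, we have

$$|D_{ij}|\le2^T\big(|\partial_ig(a,X+2^je_i)|+|\partial_ig(a,X)|\big),$$

and so $\mathbb E|D_{ij}|^p\le2^{(T+1)p}\,\mathbb E|\partial_ig|^p$. Choose $\delta$ such that $2^{(T+1)p}\eta^{-1}(\delta/\eta)^{(p-2)/2}\le1/T$. Lemmas 3 and 4 then give

$$\mathbb E\varphi\ge\mathbb E\ln h_{t+1}+\frac{\mathbb ED^2}{240k}-\frac1T. \tag{4}$$

*Step 1 loses little more than this gain.* Write $x=x_t(a,X)$ and $\beta=(1-x)/(2-x)$, and suppress $a$. Then

$$h_t(X)=\tfrac12g(X)+\tfrac{1-x}2g(X+\mathbf 1)=\big(1-\tfrac x2\big)\big[(1-\beta)g(X)+\beta g(X+\mathbf 1)\big].$$

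By concavity of the logarithm, $\ln h_t\ge-x+\varphi+\beta D$. Since $\mathbb ED=0$ and $|\beta-\frac12|\le x/2$,

$$\mathbb E[\beta D]\ge-\tfrac12\mathbb E\big[x|D|\big]\ge-\frac{\mathbb ED^2}{240k}-15k\,\mathbb Ex^2 .$$

The $D^2$ term cancels against (4), leaving

$$\mathbb E\ln h_t\ge\mathbb E\ln h_{t+1}-\mathbb Ex_t-15k\,\mathbb Ex_t^2-1/T.$$

Sum over $t$. The lemma follows from $\sum_t\mathbb Ex_t\le\sqrt{TC}$ and $\ln\mathbb Eh_1\ge\mathbb E\ln h_1$. □

### 4.4. The Network

*Proof of Lemma 1.* Fix $\delta$ small enough for Lemmas 2 and 5, and reduce the formula to a unique game. We describe the network by its reverse walk, which runs through $J$ independent copies of the gated walk in series.

Each copy has a start node. For every round and every state $\omega$, it has an entry node, a gate node and an exit node. Put $d_\omega=\lceil12Jm^2/\nu(\omega)\rceil$, with the integer $m$ chosen below. The moves are as follows.

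- The start node moves to the entry nodes of round 1 according to $\nu$.
- An entry node moves to its gate node with probability $1/2$. Otherwise it follows a private path of three edges to its exit node.
- The gate node of $\omega=(a,X)$ moves to one of $d_\omega$ private relay nodes, each with probability $1/d_\omega$. We call these the *gate edges*. Each relay moves to the exit node of $(a,X+\mathbf 1)$.
- An exit node moves to the entry nodes of the next round according to steps 2–4. In round $T$, it moves to the next start node instead, or to the seed in the last copy.

The target is the first start node. Every seed–target path has $\ell=J(4T+1)$ edges.

Let $w_0$ be the smallest weight of a non-gate edge. It does not depend on $m$, and $1/w_0$ is polynomially bounded because $r$ and $q$ are constants. Set $m=\lceil2\ell r/w_0\rceil$ and $R=1/m$. The construction takes polynomial time.

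In the YES case, delete all gate edges of the gates attacked in Lemma 2, in every copy. One gate contributes squared norm $1/d_\omega\le\nu(\omega)/(12Jm^2)$. The total is at most $R^2$, and $\mathrm{act}\le e^{-rJ}$.

In the NO case, consider a perturbation of squared norm at most $KR^2$. Each non-gate edge changes by at most $\sqrt K/m\le w_0/(2\ell)$. These changes multiply the weight of any path by at least $(1-1/(2\ell))^\ell\ge1/2$.

At each gate, let $x$ be the total weight removed from its gate edges. This defines an attack on each copy. By Cauchy–Schwarz, the gate contributes squared norm at least

$$x^2/d_\omega\ge\nu(\omega)x^2/(24Jm^2).$$

So the $J$ attacks have average cost at most $24K$. Lemma 5 and concavity of the square root give

$$-\ln\mathrm{act}\le\ln2+J\big(\sqrt{288rK}+360kK+1\big)\le J(0.27\varepsilon r+0.36\varepsilon r+2)\le\varepsilon rJ.$$

Here we used $k\ge4/\varepsilon$, which also implies $\varepsilon r\ge16$. □

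## 5. Continuous Formulation: Gradient Flow

We now show that Theorem 1 is nearly tight. This section and the next apply to all LT networks, including cyclic ones.

Put $c_e=\lambda w_e^2$ and $\|x\|_c^2=\sum_ec_ex_e^2$. CER-LT minimizes $F(x)=\sigma(x)+\|x\|_c^2$ over $[0,1]^E$. Let $x^*$ be a minimizer, and let $L=\ln\Delta$. By (1), the functions $g_e=-\partial\sigma/\partial x_e$ are nonnegative and nonincreasing in every coordinate.

We idealize Algorithm 2 of Yan (2020) by using exact gradients of $F$, infinitesimal steps, and weights clipped at zero. After rescaling time, this is the flow

$$x(0)=0,\qquad\dot x_e=g_e(x)/c_e-2x_e,$$

projected onto $[0,1]^E$. It has a unique Lipschitz solution (Brézis, 1973). At almost every time, each coordinate either is below 1 and follows this equation, or equals 1 and has zero velocity. Hence $\dot F=-\|\dot x\|_c^2$ almost everywhere.

**Theorem 4.** *From some finite time on, the flow satisfies $F(x)\le(\frac12L+2\sqrt L+3)\,\mathrm{OPT}$.*

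*Proof of Theorem 4.* Let $b=3+\sqrt L$, and let $t_0$ be the first time at which $\sigma(x)\le b\,\mathrm{OPT}$. Since $F$ never increases, it suffices to show that $t_0$ is finite and to bound $F$ at $t_0$. The case $t_0=0$ is immediate, so assume $t_0>0$.

Monotonicity of $\sigma$ and of the $g_e$ gives the standard inequality of continuous submodular optimization (Bian et al., 2017; Hassani et al., 2017):

$$\sigma(x)-\sigma(x^*)\le\sigma(x)-\sigma(x\vee x^*)\le\sum_eg_e(x)(x_e^*-x_e)_+ .$$

Define $\Psi=\frac12\sum_ec_e(x_e^*-x_e)_+^2$. Before time $t_0$,

$$\dot\Psi=-\sum_e(x_e^*-x_e)_+(g_e-2c_ex_e)\le-\sigma(x)+\sigma(x^*)+\tfrac12\|x^*\|_c^2\le-(1-1/b)\sigma(x).$$

We have $\Psi\ge0$ and $\Psi(0)\le\mathrm{OPT}/2$. So $t_0$ is finite, and

$$\int_0^{t_0}\sigma\,dt\le\frac{b\,\mathrm{OPT}}{2(b-1)}. \tag{5}$$

Let $Q=\max_{t\le t_0}\|x(t)\|_c^2$. On $[0,t_0]$, we have $\sigma\ge\max\{F-Q,\ b\,\mathrm{OPT}\}$. Also $b\,\mathrm{OPT}<F(0)\le n\le\Delta\,\mathrm{OPT}$. Changing variables to $u=F$,

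$$\int_0^{t_0}\frac{\|\dot x\|_c^2}{\sigma}\,dt\le\int_0^n\frac{du}{\max\{u-Q,\ b\,\mathrm{OPT}\}}\le\frac Q{b\,\mathrm{OPT}}+1+\ln\frac\Delta b\le\frac Q{b\,\mathrm{OPT}}+L. \tag{6}$$

Now $Q\le(\int_0^{t_0}\|\dot x\|_c\,dt)^2$, which by Cauchy–Schwarz is at most the product of (5) and (6). Rearranging gives $Q\le bL\,\mathrm{OPT}/(2b-3)$. Hence

$$F(x(t_0))\le\Big(b+\frac{bL}{2b-3}\Big)\mathrm{OPT}\le\big(\tfrac12L+2\sqrt L+3\big)\mathrm{OPT}.\qquad\square$$

## 6. Continuous Formulation: Convex Program

Theorem 4 concerns an idealized process. For a polynomial-time guarantee, we minimize a convex upper bound on $F$ in the squared variables. Define

$$\gamma=\max_{z>0}\frac{(1-e^{-z})^2}{z}=0.4072\ldots$$

Let $\alpha>1$ solve $\alpha-\sqrt\alpha=\gamma(L+1)$, so that $\alpha=(\gamma+o(1))\ln\Delta$ as $\Delta\to\infty$. Put

$$\psi(y)=\alpha^{-1/2}\sqrt y+(1-\alpha^{-1/2})\,y/\gamma .$$

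**Algorithm 1** Convex Program for CER-LT

1. Sample $M=\Theta(n^2(|E|+n))$ reverse walks under $w$ from uniformly random nodes, as in Borgs et al. (2014). Let $\mathcal P$ be the multiset of paths of the walks that reach a seed.
2. Define $\Phi(y)=\frac nM\sum_{P\in\mathcal P}\exp\big(-\sum_{e\in P}\psi(y_e)\big)$.
3. Minimize $\Phi(y)+\sum_ec_ey_e$ over $[0,\alpha]^E$, to additive error $|S|/2$.
4. **Return** $x_e=\min\{1,\sqrt{y_e}\}$.

**Theorem 5.** *Algorithm 1 runs in polynomial time. With probability at least $1-2^{-n}$, it returns $x$ with $F(x)\le\max\{3,\alpha\}\,\mathrm{OPT}$.*

*If step 3 instead minimizes $\Phi$ subject to $\sum_ew_e^2y_e\le\alpha R^2$, the output lies within radius $\sqrt\alpha\,R$. With the same probability, its influence is at most $RI(R)+2|S|$.*

*Proof of Theorem 5.* Since $\psi$ is concave, $\Phi$ is convex. The ellipsoid method solves step 3 in polynomial time.

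Let $\tilde\sigma(x)=\frac nM\sum_{P\in\mathcal P}\prod_{e\in P}(1-x_e)$, an unbiased estimate of (1). The error $\tilde\sigma-\sigma$ is multilinear, so its absolute value is largest at a vertex of the cube. Hoeffding's inequality and a union bound over the $2^{|E|}$ vertices give $|\tilde\sigma-\sigma|\le|S|/4$ everywhere, with the stated probability.

For $x_e=\min\{1,\sqrt{y_e}\}$, we have $1-x_e\le e^{-\sqrt{y_e}}$. The definition of $\gamma$ also gives $1-x_e\le e^{-y_e/\gamma}$. A weighted geometric mean of these bounds yields $1-x_e\le e^{-\psi(y_e)}$. Thus

$$\tilde\sigma(x)\le\Phi(y)\quad\text{and}\quad x_e^2\le y_e. \tag{7}$$

Next, $\psi(\alpha u^2)=u+(L+1)u^2$. Suppose $0\le u\le1-1/\Delta$, so that $z=-\ln(1-u)\le L$. Comparing power series in $u$ gives

$$z\le u+u^2(1+z)\le\psi(\alpha u^2).$$

For larger $u$, monotonicity gives $\psi(\alpha u^2)\ge L$. Hence $e^{-\psi(\alpha u^2)}\le\max\{1-u,1/\Delta\}$ on $[0,1]$. At the feasible point $y_e^*=\alpha(x_e^*)^2$, the term of each path is therefore at most $\prod_{e\in P}(1-x_e^*)+1/\Delta$. Summing over paths,

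$$\Phi(y^*)\le\tilde\sigma(x^*)+|S|. \tag{8}$$

Combining (7) and (8) with the sampling and optimization errors gives

$$F(x)\le\sigma(x^*)+2|S|+\alpha\|x^*\|_c^2\le\max\{3,\alpha\}\,\mathrm{OPT}.$$

For the second claim, use the same inequalities with $x^*$ attaining $RI(R)$. □

Thus enlarging the radius by a factor $O(\sqrt{\log\Delta})$ permits a 3-approximation of $RI$. By Theorem 1, a factor $\Omega(\sqrt{\log\Delta/\log\log\Delta})$ is necessary for large constant $\Delta$, unless NP ⊆ BPP.

## 7. Future Work

We do not close the $\log\log\Delta$ gap. It enters because the noise chain divides a constant downward rate among $k=\log_2r$ jump lengths.

Theorems 1 and 3 treat constant $\Delta$, and their instances are padded with isolated seeds. They exclude every constant ratio for CER on general instances, but they do not give a lower bound of order $\log n/\log\log n$. Proving one by this route would need Unique Games hardness with subconstant parameters. Extending Theorem 4 to finite steps and simulated gradients also remains to be done.

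## 8. Conclusion

Given Unique Games hardness, the best polynomial-time ratio for CER-LT at a fixed number $\Delta$ of nodes per seed is logarithmic in $\Delta$, up to an $O(\log\log\Delta)$ factor, unless NP ⊆ BPP. The exact gradient flow already achieves a logarithmic ratio, so its worst-case guarantee leaves little room for improvement. Under the same assumptions, no efficient algorithm for CER-IC has a better worst-case ratio than leaving the edge values unchanged.
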